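\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dm}{\dot{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fn}[1]{\lVert #1\rVert_{\mathrm{fac}}}
\newcommand{\FS}{\texttt{FS-GLB}}
\newcommand{\TW}{\texttt{2S-GLB}}
\newcommand{\Ra}{\mathcal{R}^{\mathrm{abrupt}}_T}
\newcommand{\Rd}{\mathcal{R}^{\mathrm{drift}}_T}

\title{The Price of Non-Linearity in Non-Stationary\\ Generalized Linear Bandits}
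\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized linear bandits, the ratio $\kappa$ between the largest and smallest slopes of the inverse link can be exponential in the parameter bound $S$. In a stationary environment, $\kappa$ is known to affect only lower-order terms of the regret. We show that one breakpoint is enough to destroy this property, and we find the rate that replaces it. For every canonical model with bounded rewards, and with adversarial action sets, the minimax dynamic regret over $T$ rounds with $\Gamma\ge1$ breakpoints is of order $\Lambda d\sqrt{\Gamma T}$. Here $\Lambda$ is an explicit constant, obtained from the link by an optimization problem in the plane. Under a variation budget $B\ge S$, the minimax regret is of order $(k_\mu dT)^{2/3}B^{1/3}+\Lambda d\sqrt{BT}$, where $k_\mu$ is the largest slope. Upper and lower bounds match up to powers of $S$ and $\log T$, for dimension $d\gtrsim S^2$ and long enough horizons. In the logistic model $\Lambda\asymp\kappa^{1/4}$, and we determine the rate for short horizons as well.
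\end{abstract}

\section{Introduction}

In a generalized linear bandit \citep{filippi}, a learner repeatedly picks a vector $A_t$ from a set $\A_t\subset\R^d$ and receives a reward with mean $\mu(A_t^\top\theta^\star)$. The parameter $\theta^\star$ is unknown and has norm at most $S$. The inverse link $\mu$ is known. Clicks and other binary rewards are usually modeled by taking $\mu$ to be the logistic function.

Rewards carry little information where $\mu$ is flat. Early regret bounds were therefore proportional to $\kappa=k_\mu/c_\mu$, where $k_\mu$ and $c_\mu$ are the largest and smallest slopes of $\mu$ on $[-S,S]$. In the logistic model $\kappa$ is of order $e^S$. This factor turned out to be avoidable: \citet{faury20} obtained a regret of order $d\sqrt T+\kappa d^2$. In a stationary problem, the learner pays for non-linearity only during an initial phase.

In applications the parameter moves. \citet{russac20} studied generalized linear bandits with $\Gamma$ breakpoints and adversarial action sets. They singled out the dependence on $c_\mu$ as an important issue, and they left open the treatment of drifting parameters. A sequence of papers has since lowered the exponents of $1/c_\mu$ and of $T$. A learner who was told the breakpoints could restart at each of them and obtain $d\sqrt{\Gamma T}+\kappa d^2\Gamma$. Can a learner who is not told do as well? If not, what does non-linearity cost? This paper answers both questions, for abrupt changes and for drift.

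\medskip\noindent\textbf{Related Work.}\quad
For abrupt changes, the bound of \citet{russac20} is of order $c_\mu^{-1}d^{2/3}\Gamma^{1/3}T^{2/3}$. \citet{russac21} reduce the first factor to $c_\mu^{-1/3}$. They also obtain $c_\mu^{-1/2}d\sqrt{\Gamma T}/\Delta$ when all gaps exceed $\Delta$. \citet{wang23} remove $c_\mu$ from the leading term, but at the rate $T^{2/3}$.

Under a variation budget $B$, \citet{faury21} prove a bound of order $c_\mu^{-1}d^{9/10}B^{1/5}T^{4/5}$. This is improved to $c_\mu^{-1/2}d^{3/4}B^{1/4}T^{3/4}$ by \citet{wang23}, and \citet{leeoh} reach the same order with constant cost per round. For a fixed action set, \citet{weiluo} obtain $c_\mu^{-1}d\sqrt{\Gamma T}$ and $c_\mu^{-1}dB^{1/3}T^{2/3}$ without knowing the budgets. For linear rewards and changing action sets, \citet{hu26} obtain $d^{5/6}B^{1/3}T^{2/3}$, against the lower bound $d^{2/3}B^{1/3}T^{2/3}$ of \citet{cheung}. We know of no earlier lower bound in which the flatness of the link multiplies the leading term of the dynamic regret.

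In the stationary case, \citet{abeille} show that the leading term is governed by the slope at the optimal action. \citet{dong19} and \citet{jun21} show that the flat part of the logistic function can make the initial phase long. Our lower bound combines this source of hardness with the argument of \citet{garivier}, which hides a change in one of many blocks.

Our algorithms follow known principles. The first combines fixed share \citep{herbster} with the estimation-to-decisions rule of \citet{foster21}. The second is a form of exploration by optimization \citep{lattimore21}, close to the version of \citet{xu23}. The analysis starts from the trace inequality of \citet{russo16}. Measuring information about a quantized parameter is an idea of \citet{dong18}, and \citet{min23} use information ratios in non-stationary problems.

\medskip\noindent\textbf{Main Contributions.}\quad
We identify a constant $\Lambda$, depending only on $\mu$ and $S$, such that the minimax regrets are
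\[
\tilde\Theta\big(\Lambda d\sqrt{\Gamma T}\big)
\qquad\text{and}\qquad
\tilde\Theta\big((k_\mu dT)^{2/3}B^{1/3}+\Lambda d\sqrt{BT}\big)
\]
(Theorem~\ref{th:minimax}). The two kinds of non-stationarity thus behave differently.
\begin{itemize}
\item With abrupt changes, non-linearity multiplies the leading term. In the logistic model the factor is $\kappa^{1/4}$. It is unavoidable even with a single breakpoint and a fixed action set. Other links give other exponents (Section~\ref{sec:examples}).
\item With drift, non-linearity enters only the $\sqrt T$ term. The $T^{2/3}$ term even decreases when the link is flat at the optimal actions.
\end{itemize}
The proofs have three new ingredients. The first is a one-step inequality that produces $\Lambda$. The second is a way to track the parameter at two resolutions without losing powers of $d$. The third is an adversary that makes detecting a change as hard as learning the new parameter. The budgets are inputs to our algorithms, and the second algorithm is not computationally efficient.

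\section{Problem Setting}

Let $P_u(dx)=e^{ux-b(u)}P_0(dx)$, $u\in\R$, be a known canonical exponential family. The law $P_u$ has mean $\mu(u)=\dot b(u)$ and variance $\dm(u)$. At each round $t\le T$, where $T\ge2$, the learner sees $\A_t$, picks $A_t\in\A_t$ and receives a reward $X_t$ with conditional law $P_{A_t^\top\theta_t^\star}$. We call $a^\top\theta$ the \emph{index} of $a$ under $\theta$.

\begin{assumption}
Each $\A_t$ is a finite non-empty subset of the Euclidean unit ball of $\R^d$. It can have any size and can depend on past actions and rewards.
\end{assumption}
\begin{assumption}
The sequence $(\theta_t^\star)$ is fixed in advance and lies in $\Theta=\{\theta:\|\theta\|\le S\}$, with $S\ge1$.
\end{assumption}
\begin{assumption}\label{as:bounded}
The probability $P_0$ is supported on $[0,1]$ and is not a point mass.
\end{assumption}

\noindent\underline{Remark:} Rewards in $[0,m]$ and actions of norm at most $L$ reduce to this case by scaling, with $mLS$ in place of $S$.

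\medskip
Since $\ddot\mu(u)$ is the third central moment of $P_u$, Assumption~\ref{as:bounded} implies the self-concordance property \citep[see][]{sawarni}
\begin{equation}\label{eq:sc}
|\ddot\mu|\le\dm\le1/4,\qquad\text{hence}\qquad \dm(u+x)\le e^{|x|}\dm(u).
\end{equation}
Let $k_\mu$ and $c_\mu$ be the maximum and minimum of $\dm$ on $[-S,S]$, and let $\kappa=k_\mu/c_\mu$. We will use the divergence
\[
K(\ell,u)=\KL(P_\ell\|P_u)=\int_\ell^u\big(\mu(y)-\mu(\ell)\big)\,dy,
\]
which is convex in $u$.

With $r_t(\theta)=\max_{a\in\A_t}a^\top\theta$, the dynamic regret is
\[
R_T=\sum_{t=1}^T\Big(\mu(r_t(\theta_t^\star))-\mu(A_t^\top\theta_t^\star)\Big).
\]
Set $\Gamma_T=\sum_{t<T}\one\{\theta^\star_{t+1}\ne\theta^\star_t\}$ and $B_T=\sum_{t<T}\|\theta^\star_{t+1}-\theta^\star_t\|$. We write $\Ra(\Gamma)$ and $\Rd(B)$ for the minimax values of $\E R_T$ under the constraints $\Gamma_T\le\Gamma$ and $B_T\le B$ respectively.

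The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which in particular do not depend on the family. The letters $c$ and $C$ denote such constants. We set $\LL=\log(eST)$, and $\tilde\Theta$ also hides powers of $S$ and $\LL$. In the logistic model, $S=\log\kappa+O(1)$.

\begin{definition}\label{def:lambda}
A triple $\ell\le s\le r$ is \emph{realizable} if some Euclidean space contains vectors $a,\theta,\theta_0$ with $\|a\|\le1$, $\|\theta\|\le S$, $\theta-\theta_0\perp\theta_0$, and
\[
\langle a,\theta_0\rangle\le\ell,\qquad \|\theta_0\|\ge s,\qquad\langle a,\theta\rangle\ge r.
\]
The constant $\Lambda>0$ is defined by
\[
\Lambda^2=\sup\Big\{\frac{\dm(s)\,\dm(r)}{\dm(\ell)}:(\ell,s,r)\text{ realizable}\Big\}.
\]
\end{definition}

Projecting $a$ on a plane containing $\theta_0$ and $\theta$ shows that dimension two suffices. One should think of $\theta_0$ and $\theta$ as the parameter before and after a change. A safe action parallel to $\theta_0$ has index $s$, and its rewards do not reveal the change. The change lifts another action from index $\ell$ to index $r$. If that action is hidden among many decoys that stay near $\ell$, each probe costs about $\dm(s)$ and yields information proportional to $\dm(\ell)$. Missing the change costs about $\dm(r)$ per round.

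Orthogonality gives $\|\theta-2\theta_0\|=\|\theta\|$, so that
\begin{equation}\label{eq:reflect}
\langle a,\theta\rangle\le S+2\langle a,\theta_0\rangle .
\end{equation}
Our lower-order terms involve the related quantity
\[
\kappa_0=\max\big\{\dm(r)/\dm(\ell):-S\le\ell\le r\le\min(S,S+2\ell)\big\}\in[1,\kappa].
\]
Realizable triples lie in $[-S,S]^3$, and $(y,y,y)$ is realizable for $|y|\le S$. Together with \eqref{eq:reflect}, this gives $k_\mu\le\Lambda^2\le k_\mu\kappa_0$.

\section{Algorithms}

Both algorithms maintain beliefs that forget the past at rate $1/T$. Both randomize so as to balance regret and information against the worst current parameter. Below, $C_0\ge8$ and $C_1\ge1$ are the universal constants of Proposition~\ref{prop:key} and Lemma~\ref{lem:info}.

\subsection{Fixed Share for Abrupt Changes}

\FS{} keeps a distribution $q_t$ on $\Theta$. It predicts the index of an action by
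\begin{equation}\label{eq:pred}
\ell_t(a)=\mu^{-1}\Big(\int\mu(a^\top\theta)\,q_t(d\theta)\Big)\in[-S,S].
\end{equation}
It then samples from a distribution $p$ on $\A_t$ that minimizes
\begin{equation}\label{eq:Phi}
\Phi_t(p)=\max_{\theta\in\Theta}\ \E_{a\sim p}\Big[\mu(r_t(\theta))-\mu(\ell_t(a))-\gamma K(\ell_t(a),a^\top\theta)\Big].
\end{equation}
Let $f_t(\theta)=\exp(X_tA_t^\top\theta-b(A_t^\top\theta))$ be the likelihood of round $t$.

\begin{algorithm}[h]
\caption{\FS}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, bound $S$, parameter $\gamma$.
\STATE \textbf{Initialize:} $q_1$ uniform on $\Theta$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Observe $\A_t$, compute $\ell_t$ by \eqref{eq:pred} and a minimizer $p_t$ of \eqref{eq:Phi}
\STATE \textbf{Play} $A_t\sim p_t$ and \textbf{receive} $X_t$
\STATE \textbf{Update:} $q_{t+1}=(1-1/T)\,f_tq_t/\!\int\! f_t\,dq_t+q_1/T$
\ENDFOR
\end{algorithmic}
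\end{algorithm}

\noindent\underline{Remark:} The distribution $q_t$ is a mixture of $t$ log-concave laws, and $\Phi_t$ is convex. Once the best action and its index are fixed, the maximization in \eqref{eq:Phi} is a convex program. The algorithm thus needs only log-concave integration, convex programming and a one-dimensional search for each action. We do not analyze its running time.

\subsection{Two Scales for Drifting Parameters}

Large moves of the parameter are rare but costly to detect, while small moves are frequent but cheap to follow. \TW{} treats them separately. Given $\gamma$ and $\rho$, set
\[
(\rho_1,\gamma_1)=(1/30,\gamma),\qquad(\rho_2,\gamma_2)=(\rho,d/\rho),\qquad \eta_i=C_1S\gamma_i .
\]
Let $\Z_i$ be a $(\rho_i/2)$-net of $\Theta$ with at most $(1+4S/\rho_i)^d$ points. The algorithm keeps a distribution $q_{i,t}$ on each $\Z_i$. Let $\mathcal W$ be the set of $w=(\theta,z_1,z_2)\in\Theta\times\Z_1\times\Z_2$ with $\|\theta-z_i\|\le\rho_i$ for $i=1,2$.

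A \emph{plan} $\xi=(a,Q_1,Q_2)$ consists of an action $a\in\A_t$ and two update rules. The rule $Q_i$ is a probability kernel from $[0,1]$ to $\Z_i$ with $Q_i(z|x)\ge1/(T|\Z_i|)$ for all $z$ and $x$. The loss of a plan is
\begin{equation}\label{eq:loss}
\begin{split}
L_t(\xi,w)={}&\mu(r_t(\theta))-\mu(a^\top\theta)-4C_0S\rho\,\dm(r_t(\theta))\\
&-\sum_{i=1}^2\eta_i\int\log\frac{Q_i(z_i|x)}{q_{i,t}(z_i)}\,P_{a^\top\theta}(dx).
\end{split}
\end{equation}
For a finitely supported distribution $p$ on plans, let $\Psi_t(p)=\max_{w\in\mathcal W}\E_{\xi\sim p}L_t(\xi,w)$.

\begin{algorithm}[h]
\caption{\TW}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, bound $S$, parameters $\gamma$ and $\rho$.
\STATE \textbf{Initialize:} $q_{i,1}$ uniform on $\Z_i$ for $i=1,2$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Observe $\A_t$, find $p_t$ with $\Psi_t(p_t)\le\inf\Psi_t+1/T$, draw $(A_t,Q_1,Q_2)\sim p_t$
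\STATE \textbf{Play} $A_t$ and \textbf{receive} $X_t$
\STATE \textbf{Update:} $q_{i,t+1}=Q_i(\cdot|X_t)$ for $i=1,2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{One-Step Bounds and Regret Analysis}

Both analyses rest on one inequality. It says that if no action is informative relative to its regret, then the greedy action is nearly optimal.

For drift, we need this inequality to tolerate errors in the indices. We measure these errors in the factorization norm, often denoted $\gamma_2$. For a real matrix $M$ indexed by a finite set $\Omega\times\A$, it is
\[
\fn{M}=\min\Big\{\max_\omega\|x_\omega\|\,\max_a\|y_a\|: M(\omega,a)=\langle x_\omega,y_a\rangle\text{ for all }\omega,a\Big\},
\]
where the vectors range over Euclidean spaces. When $\Omega$ is a probability space we omit the argument $\omega$.

\begin{proposition}\label{prop:key}
There is a universal constant $C_0$ with the following property. Let $\A$ be a finite subset of the unit ball and let $\ell:\A\to[-S,S]$. Let $\theta$ be a $\Theta$-valued random variable on a finite probability space $\Omega$, and let $r=\max_{a\in\A}a^\top\theta$. For $i=1,2$, let $\gamma_i>0$ and let $U_i$ be a matrix on $\Omega\times\A$ with $\fn{U_i(a)-a^\top\theta}\le\epsilon_i\le1/4$. Assume that $\gamma_1\ge C_0S^4\kappa_0d$, that $Sd/\gamma_2+\epsilon_2\le1/C_0$, and that
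\begin{equation}\label{eq:hyp}
\gamma_i\,\E K(\ell(a),U_i(a))\le\E\mu(r)-\mu(\ell(a))\qquad\text{for all }a\in\A\text{ and }i=1,2.
\end{equation}
Then
\[
\E\mu(r)-\max_{a\in\A}\mu(\ell(a))\le C_0\Big[\frac{S^5\Lambda^2d}{\gamma_1}+\Big(\frac{Sd}{\gamma_2}+\epsilon_2\Big)\E\dm(r)\Big].
\]
\end{proposition}

\begin{proof}[Proof sketch]
When the index of the optimal action is predicted to within $1$, the model is nearly linear and a trace inequality gives the second term. The other outcomes are grouped by their predicted and true indices. Within a group, the optimal action, the parameter and the conditional mean of the parameter are three vectors of an $L^2$ space. They form a configuration as in Definition~\ref{def:lambda}, which bounds the contribution of the group in terms of $\Lambda$. Appendix~\ref{app:key} gives the full proof.
\end{proof}

\subsection{Analysis of \FS}

\begin{corollary}\label{cor:fs}
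If $\gamma\ge C_0S^4\kappa_0d$, then $\Phi_t(p_t)\lesssim S^5\Lambda^2d/\gamma$ for all $t$.
\end{corollary}
\begin{proof}
By the minimax theorem (Lemma~\ref{lem:minimax}), it suffices to find, for each finitely supported law of $\theta$, an action for which the bracket in \eqref{eq:Phi} has expectation $\lesssim S^5\Lambda^2d/\gamma$. If this expectation is non-positive for some action, we are done. Otherwise \eqref{eq:hyp} holds with $\ell=\ell_t$, $U_i(a)=a^\top\theta$, $\epsilon_i=0$ and $\gamma_i=\gamma$. By Proposition~\ref{prop:key} and $k_\mu\le\Lambda^2$, a maximizer of $\ell_t$ is then a suitable action.
\end{proof}

\begin{theorem}[Regret of \FS]\label{th:fs}
If $\gamma\ge C_0S^4\kappa_0d$, then \FS{} satisfies
\[
\E R_T\lesssim\frac{S^5\Lambda^2dT}{\gamma}+\gamma Sd(\Gamma_T+1)\LL .
\]
\end{theorem}
\begin{proof}
Let $K_t=K(\ell_t(A_t),A_t^\top\theta_t^\star)$. Lemma~\ref{lem:elem}(d) gives
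\[
\mu(\ell_t(A_t))-\mu(A_t^\top\theta_t^\star)\le\sqrt{2k_\mu K_t}\le\gamma K_t+k_\mu/(2\gamma).
\]
Taking $\theta=\theta_t^\star$ in \eqref{eq:Phi} and using Corollary~\ref{cor:fs}, we obtain
\[
\E R_T\le CS^5\Lambda^2dT/\gamma+2\gamma\sum_t\E K_t .
\]
The predictive law $\bar P_t=\int P_{A_t^\top\theta}\,q_t(d\theta)$ has mean $\mu(\ell_t(A_t))$. By Lemma~\ref{lem:info},
\[
\sum_t\E K_t\le C_1S\sum_t\E\,\KL(P_{A_t^\top\theta_t^\star}\|\bar P_t)
=C_1S\,\E\log\frac{\prod_tf_t(\theta_t^\star)}{\prod_t\int f_t\,dq_t}.
\]
For fixed data, the denominator is the expectation of $\prod_tf_t(\vartheta_t)$, where $\vartheta_1\sim q_1$ and $\vartheta_t$ is redrawn from $q_1$ with probability $1/T$ at each step. With probability at least $T^{-\Gamma_T}/e$, the redraws occur exactly at the breakpoints.

For any $\theta\in\Theta$, the set $(1-\frac1{ST})\theta+\frac1{ST}\Theta$ has $q_1$-mass $(ST)^{-d}$ and lies within distance $2/T$ of $\theta$. Each $\log f_t$ is $1$-Lipschitz. The logarithm above is therefore at most $\Gamma_T\log T+(\Gamma_T+1)d\log(ST)+3$.
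\end{proof}

\begin{corollary}\label{cor:fstuned}
Let $\Gamma\ge1$ and $\gamma=C_0S^4\kappa_0d+S^2\Lambda\sqrt{T/\Gamma}$. Whenever $\Gamma_T\le\Gamma$, \FS{} satisfies
\[
\E R_T\lesssim\LL\big(S^3\Lambda d\sqrt{\Gamma T}+S^5\kappa_0d^2\Gamma\big).
\]
\end{corollary}

\subsection{Analysis of \TW}

Given only a net point close to $\theta$, the reward follows a mixture of generalized linear models, which is not itself such a model. Treating the difference as an arbitrary bounded error would cost a power of $d$. The next result shows that the error is small in factorization norm.

\begin{proposition}\label{prop:surrogate}
Let $\A$ be a finite subset of the unit ball. Let $\theta\in\Theta$ and $z\in\R^d$ be random variables on a finite probability space, with $\|\theta-z\|\le\rho\le1/30$. Let $\ell(a)=\mu^{-1}(\E\mu(a^\top\theta))$, and let $I(a)$ be the mutual information between $z$ and a reward drawn from $P_{a^\top\theta}$. There is a matrix $U$ such that
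\[
\fn{U(a)-a^\top\theta}\le3\rho\qquad\text{and}\qquad\E K(\ell(a),U(a))\le C_1S\,I(a)\quad\text{for all }a\in\A.
\]
\end{proposition}
The proof, a fixed-point argument, is in Appendix~\ref{app:surrogate}.

\begin{corollary}\label{cor:tw}
If $\gamma\ge C_0S^4\kappa_0d$ and $\rho\le1/(4C_0S)$, then
\[
\inf\Psi_t\le C_0S^5\Lambda^2d/\gamma+2(\eta_1+\eta_2)/T .
\]
\end{corollary}
\begin{proof}
The logarithms in \eqref{eq:loss} are uniformly bounded, and $u\mapsto P_u$ is continuous in total variation. The functions $L_t(\xi,\cdot)$ are thus equicontinuous. By Lemma~\ref{lem:minimax}, it suffices to find a good plan against each finitely supported law of $w$.

Fix such a law and apply Proposition~\ref{prop:surrogate} to $(\theta,z_1)$ and to $(\theta,z_2)$. This gives a common function $\ell$, together with $I_i$ and $U_i$ for $i=1,2$. For an action $a$, let $Q_i(\cdot|x)$ be the posterior of $z_i$ given the reward $x$, mixed with weight $1/T$ with the uniform law. Then
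\[
\E\log\frac{Q_i(z_i|X)}{q_{i,t}(z_i)}\ge\log(1-1/T)+I_i(a)+\KL(\mathrm{law}(z_i)\|q_{i,t})\ge I_i(a)-\frac2T .
\]
Write $r=r_t(\theta)$. The expected loss of this plan is at most
\[
\Big[\E\mu(r)-\mu(\ell(a))-\sum_i\eta_iI_i(a)\Big]-4C_0S\rho\,\E\dm(r)+\frac{2(\eta_1+\eta_2)}T .
\]
If the bracket is non-positive for some $a$, we are done. Otherwise \eqref{eq:hyp} holds with $\epsilon_i=3\rho_i$. Since $Sd/\gamma_2+\epsilon_2\le4S\rho\le1/C_0$, Proposition~\ref{prop:key} applies, and a maximizer of $\ell$ gives the bound.
\end{proof}

Let $V_T=\E\sum_t\dm(r_t(\theta_t^\star))\le k_\mu T$ be the total reward variance of the optimal actions.

\begin{theorem}[Regret of \TW]\label{th:tw}
Let $B\ge\max(1,B_T)$. Under the conditions of Corollary~\ref{cor:tw}, \TW{} satisfies
\[
\E R_T\lesssim\frac{S^5\Lambda^2dT}\gamma+\gamma SdB\LL+S\rho V_T+\frac{Sd^2B}{\rho^2}\log\frac{ST}\rho .
\]
\end{theorem}
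\begin{proof}
Let $z_{i,1}$ be a point of $\Z_i$ nearest to $\theta_1^\star$. For $t>1$, keep $z_{i,t}=z_{i,t-1}$ if this point is within $\rho_i$ of $\theta_t^\star$, and otherwise move to a nearest point. Each move requires the parameter to have traveled at least $\rho_i/2$ since the previous choice. Hence $(z_{i,t})_t$ has at most $1+2B/\rho_i$ constant segments.

On each segment, the terms $\log(q_{i,t+1}(z_{i,t})/q_{i,t}(z_{i,t}))$ telescope to at most $\log(T|\Z_i|)\lesssim d\log(ST/\rho_i)$. Evaluating \eqref{eq:loss} at $w=(\theta^\star_t,z_{1,t},z_{2,t})$, taking expectations and summing gives
\[
\E R_T\le\sum_t\E\Psi_t(p_t)+4C_0S\rho V_T+\sum_i\eta_i(1+2B/\rho_i)\log(T|\Z_i|).
\]
Corollary~\ref{cor:tw} bounds the first sum, and the result follows.
\end{proof}

\begin{corollary}\label{cor:twtuned}
Let $B\ge1$ and $0<V\le k_\mu T$. Choose
\[
\gamma=C_0S^4\kappa_0d+S^2\Lambda\sqrt{T/B},\qquad\rho=\min\{1/(4C_0S),(d^2B/V)^{1/3}\}.
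\]
Whenever $B_T\le B$ and $V_T\le V$, \TW{} satisfies
\[
\E R_T\lesssim\LL\big(S(dV)^{2/3}B^{1/3}+S^3\Lambda d\sqrt{BT}+S^5\kappa_0d^2B\big).
\]
The choice $V=k_\mu T$ is always valid.
\end{corollary}

\section{Lower Bounds and Minimax Rates}

The next two propositions involve universal constants $c_2\le1/32$ and $C_2\ge1/c_2$. Both are proved in Appendix~\ref{app:lower}, with action sets of size $e^{O(d\log d)}$.

\begin{proposition}\label{prop:lower}
Let $d\ge C_2S^2$ and let $(\ell,s,r)$ be realizable with $s\ge\ell+1/2$. Set
\[
\chi=\max\Big\{\frac{\dm(s)}{\dm(r)},\frac{\dm(r)}{\dm(s)}\Big\},\qquad
n_{\rm ad}=\Big\lfloor\frac{c_2d^2}{S^4\dm(\ell)}\Big\rfloor,\qquad
n_{\rm fix}=\Big\lfloor\frac{c_2d}{S^2\dm(\ell)}\Big\rfloor .
\]
Let $n\le n_{\rm ad}$ and $\Gamma$ be positive integers with $T\ge32\chi n\Gamma$. For every policy there is an environment with $\Gamma_T\le\Gamma$ and $B_T\le S\Gamma$ in which
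\[
\E R_T\gtrsim\sqrt{\dm(s)\dm(r)\,n\,\Gamma T}.
\]
If $n\le n_{\rm fix}$, the action set can be taken constant over time.
\end{proposition}

\begin{proof}[Proof sketch]
We use the situation described after Definition~\ref{def:lambda}, with a change in a random direction $u$. With a fixed action set, about $d/\dm(\ell)$ probes are needed to notice the change. An adaptive adversary can offer only probes orthogonal to the posterior mean of $u$. This keeps a good action available, but cancels the first-order difference between the predictive laws with and without a change. The number of probes needed rises to about $d^2/\dm(\ell)$. In each block, the learner must either pay for these probes or risk missing the change.
\end{proof}

\begin{proposition}\label{prop:small}
If $d\ge C_2S^2$ and $B>0$, then $\Rd(B)\gtrsim\min\{k_\mu T,\ (k_\mu dT)^{2/3}(B/S)^{1/3}\}$.
\end{proposition}

\begin{theorem}[Minimax regret]\label{th:minimax}
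Let $d\ge C_2S^2$ and $T_0=\kappa d^2/c_\mu$.
\begin{enumerate}
\item For every integer $\Gamma\ge1$ and every $T\ge T_0\Gamma$,
\[
S^{-2}\,\Lambda d\sqrt{\Gamma T}\ \lesssim\ \Ra(\Gamma)\ \lesssim\ S^5\LL\,\Lambda d\sqrt{\Gamma T}.
\]
If the action set is required to be constant, the minimax regret is still $\gtrsim S^{-1}\Lambda\sqrt{d\,\Gamma T}$.
\item For every $B\ge S$ and every $T\ge T_0B$,
\[
\Rd(B)=\tilde\Theta\big((k_\mu dT)^{2/3}B^{1/3}+\Lambda d\sqrt{BT}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\kappa_0^2/\Lambda^2\le\kappa^2/k_\mu=\kappa/c_\mu$. So $T\ge T_0\Gamma$ implies $\kappa_0d^2\Gamma\le\Lambda d\sqrt{\Gamma T}$, and the same holds with $B$ in place of $\Gamma$. The upper bounds follow from Corollaries~\ref{cor:fstuned} and~\ref{cor:twtuned}.

Lemma~\ref{lem:triples}(b) provides a realizable triple with $s\ge\ell+1/2$ and $\dm(s)\dm(r)/\dm(\ell)\gtrsim\Lambda^2$. Since $\chi\le\kappa$, we have $32\chi n_{\rm fix}\le32\chi n_{\rm ad}\le T_0$. Proposition~\ref{prop:lower}, with $n=n_{\rm ad}$ and with $n=n_{\rm fix}$, gives the lower bounds of the first part. For the second part, apply it with $n=n_{\rm ad}$ and $\Gamma=\lfloor B/S\rfloor$. Then use Proposition~\ref{prop:small}, whose minimum equals its second term because $k_\mu T\ge d^2B$.
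\end{proof}

\noindent\underline{Remark:} The upper bounds hold in every dimension, but we do not claim that they are tight for $d\ll S^2$. For a constant action set, the theorem settles the dependence on the link and leaves a gap of $\sqrt d$.

\section{Examples}\label{sec:examples}

\subsection{Logistic model}

For Bernoulli rewards with $\mu(u)=1/(1+e^{-u})$, we have $e^{-|u|}/4\le\dm(u)\le e^{-|u|}$ and $\kappa\asymp e^S$.

\begin{corollary}
In the logistic model, $e^{S/4}/4\le\Lambda\le e^{S/4}$. For $d\ge C_2S^2$, $T\ge32$, every integer $\Gamma\ge1$ and every $B\ge S$,
\begin{align*}
\Ra(\Gamma)&=\tilde\Theta\big(\min\{T,\ \kappa^{1/4}d\sqrt{\Gamma T}\}\big),\\
\Rd(B)&=\tilde\Theta\big(\min\{T,\ d^{2/3}B^{1/3}T^{2/3}+\kappa^{1/4}d\sqrt{BT}\}\big).
\end{align*}
\end{corollary}
\begin{proof}
Consider a pair $(\ell,r)$ in the definition of $\kappa_0$. If $\ell\ge0$, then $\dm(r)/\dm(\ell)\le1$. Otherwise $\dm(r)/\dm(\ell)\le4e^{-|r|+(S-r)/2}\le4e^{S/2}$. Hence $\kappa_0\le4e^{S/2}$ and $\Lambda^2\le e^{S/2}$. Conversely, the vectors
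\[
a=(-1,1)/\sqrt2,\qquad\theta=(S,S)/\sqrt2,\qquad\theta_0=(S,0)/\sqrt2
\]
realize $(-S/2,0,0)$, so that $\Lambda^2\ge e^{S/2}/16$.

Whenever $e^{S/4}d\sqrt{\Gamma T}\le T$, we have $\kappa_0d^2\Gamma\lesssim e^{S/4}d\sqrt{\Gamma T}$, and likewise with $B$. The upper bounds follow from Corollaries~\ref{cor:fstuned} and~\ref{cor:twtuned} and from $R_T\le T$.

The triple above has $\chi=1$. Apply Proposition~\ref{prop:lower} with $\Gamma'=\min(\Gamma,\lfloor T/32\rfloor)$ breakpoints and $n=\min(n_{\rm ad},\lfloor T/(32\Gamma')\rfloor)$. Then $n\Gamma'\gtrsim\min(n_{\rm ad}\Gamma,T)$, which gives the first lower bound. The second follows by taking $\Gamma=\lfloor B/S\rfloor$ and using Proposition~\ref{prop:small} as well.
\end{proof}

In particular, no policy has regret $\tilde O(d\sqrt T)$ plus a term independent of $T$ against a single breakpoint, however that term depends on $\kappa$ and $d$.

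\subsection{Rare events}

Now take Bernoulli rewards with a low baseline rate, $\mu(u)=1/(1+e^{S-u})$. On $[-S,S]$ we have $\dm(u)\asymp e^{u-S}$, so $k_\mu=1/4$ and $\kappa\asymp e^{2S}$. Every realizable triple satisfies
\[
s+r-\ell\le\|\theta_0\|+\|\theta-\theta_0\|\le\sqrt2\,S .
\]
Equality holds for $(0,S/\sqrt2,S/\sqrt2)$, which is realized by $a=(0,1)$ and the same $\theta,\theta_0$ as above. Thus $\Lambda^2\asymp e^{(\sqrt2-1)S}$. Under the conditions of Theorem~\ref{th:minimax},
\[
\Ra(\Gamma)=\tilde\Theta\big(\kappa^{(\sqrt2-1)/4}\,d\sqrt{\Gamma T}\big).
\]
So the extreme slopes $k_\mu$ and $c_\mu$ do not determine the minimax regret. The shape of the link between them matters.

\clearpage
\appendix

\section{Proofs for the upper bounds}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

We may assume that every point of $\Omega$ has positive probability. Let $\hat a$ maximize $\ell$, and set
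\[
s=\ell(\hat a),\qquad g(a)=\mu(s)-\mu(\ell(a))\ge0,\qquad\Delta=\E\big(\mu(r)-\mu(s)\big)_+ .
\]
It suffices to bound $\Delta$. Let $a^*=a^*(\omega)$ be an action with $a^{*\top}\theta=r$, and write $\ell^*=\ell(a^*)$. Assumption \eqref{eq:hyp} gives
\begin{equation}\label{eq:hyp2}
\gamma_i\,\E K(\ell(a),U_i(a))\le\Delta+g(a).
\end{equation}
It also gives $\E\mu(r)\ge\mu(s)$, so that $\E|\mu(r)-\mu(s)|\le2\Delta$. Since $|\ddot\mu|\le\dm$,
\begin{equation}\label{eq:slope}
\dm(s)\le\E\dm(r)+2\Delta .
\end{equation}
The constants in this proof do not depend on $C_0$.

\paragraph{Step 1: a trace inequality.}
Let $F$ be an event on which $\dm(\ell^*)\ge v>0$. We claim that, for $i=1,2$,
\begin{equation}\label{eq:trace}
\E[\one_F(r-\ell^*)]\le\sqrt{\frac{10Sd}{v\gamma_i}\,\E\big[\one_F(\Delta+g(a^*))\big]}+\epsilon_i\PP(F).
\end{equation}
For $\omega,\omega'\in F$, define
\begin{align*}
M_{\omega\omega'}&=\sqrt{\PP(\omega)\PP(\omega')}\,\big(a^*(\omega')^\top\theta(\omega)-\ell^*(\omega')\big),\\
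M'_{\omega\omega'}&=\sqrt{\PP(\omega)\PP(\omega')}\,\big(U_i(\omega,a^*(\omega'))-\ell^*(\omega')\big).
\end{align*}
The left side of \eqref{eq:trace} is $\operatorname{tr}M$, and $M$ has rank at most $d+1$. By the definition of the factorization norm, $M-M'=YZ^\top$ for matrices whose Frobenius norms satisfy $\|Y\|_{\rm F}\|Z\|_{\rm F}\le\epsilon_i\PP(F)$. Let $\Pi$ be the orthogonal projection on the range of $M$. Then
\[
\operatorname{tr}M=\operatorname{tr}(\Pi M')+\operatorname{tr}(\Pi YZ^\top)\le\sqrt{d+1}\,\|M'\|_{\rm F}+\epsilon_i\PP(F).
\]
As $|U_i(a)-\ell(a)|\le3S$, Lemma~\ref{lem:elem}(a) gives $(U_i(a)-\ell(a))^2\le5S\,K(\ell(a),U_i(a))/\dm(\ell(a))$. Applying \eqref{eq:hyp2} to each column of $M'$ yields $\|M'\|_{\rm F}^2\le\frac{5S}{v\gamma_i}\E[\one_F(\Delta+g(a^*))]$. This proves \eqref{eq:trace}.

We now cover $\{r>s\}$ by several events and bound the contribution of each to $\Delta$.

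\paragraph{Step 2: the optimal index is well predicted.}
Let $N=\{s<r\le\ell^*+1\}$ and $G=\E[\one_Ng(a^*)]$. On $N$, the interval $[\ell^*,r]$ contains $s$ and has length at most $1$. We use \eqref{eq:sc}, then \eqref{eq:trace} with $i=2$ and $v=\dm(s)/e$, then the arithmetic--geometric mean inequality:
\begin{align*}
\E[\one_N(\mu(r)-\mu(s))]&\le e\dm(s)\,\E[\one_N(r-\ell^*)]-G\\
&\le\tfrac18(\Delta+G)+C\dm(s)\big(Sd/\gamma_2+\epsilon_2\big)-G .
\end{align*}
By \eqref{eq:slope}, for $C_0$ large enough this is at most $\Delta/4+C(Sd/\gamma_2+\epsilon_2)\E\dm(r)$.

\paragraph{Step 3: the greedy action is overestimated.}
Let $F_0=\{r>s,\ \hat a^\top\theta<s-1\}$ if $s>1$, and let $F_0=\emptyset$ otherwise. Suppose that $s>1$. On $F_0$ we have $U_1(\hat a)\le s-3/4$, so $K(s,U_1(\hat a))\ge\dm(s)/5$ by Lemma~\ref{lem:elem}(a). Hence \eqref{eq:hyp2} gives $\PP(F_0)\le5\Delta/(\gamma_1\dm(s))$. Because $s>0$, we have $\dm\le\kappa_0\dm(s)$ on $[s,S]$. The contribution of $F_0$ is thus at most $5S\kappa_0\Delta/\gamma_1\le\Delta/4$.

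\paragraph{Step 4: the remaining outcomes.}
Partition $\{r>s\}\setminus(N\cup F_0)$ according to $(\lfloor\ell^*\rfloor,\lfloor r\rfloor)$. There are at most $16S^2$ classes. Fix a non-empty class $F$. Let $y_0$ maximize $\dm$ on $[s,\min_Fr]$, and set $w=\dm(y_0)$. On $F$ we have $r-\ell^*>1$ and $\mu(r)-\mu(s)\le2eSw$. We will prove that
\begin{equation}\label{eq:class}
w\,\PP(F)\lesssim\frac{Sd}{\gamma_1}\big(\kappa_0\Delta+S\Lambda^2\big).
\end{equation}

Let $\bar\theta=\E[\theta|F]$ and $\lambda=\E[a^{*\top}\bar\theta\,|F]$. View $a^*$, $\theta$ and the constant $\bar\theta$ as vectors of the Euclidean space of maps $F\to\R^d$, with inner product $\langle x,y\rangle=\E[x^\top y|F]$. In this space $\|a^*\|\le1$, $\|\theta\|\le S$, $\theta-\bar\theta\perp\bar\theta$, and
\begin{equation}\label{eq:witness}
\langle a^*,\bar\theta\rangle=\lambda,\qquad\|\bar\theta\|\ge s-1,\qquad\langle a^*,\theta\rangle\ge y_0 .
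\end{equation}
The middle inequality is trivial if $s\le1$. Otherwise it holds because $F$ is disjoint from $F_0$, which gives $\hat a^\top\bar\theta\ge s-1$.

We deduce that every $y\in[-S,S]$ with $y\ge\lambda-2$ satisfies
\begin{align}
w\,(\mu(s)-\mu(y))&\lesssim S\Lambda^2\dm(y),\label{eq:a}\\
w&\lesssim\kappa_0\dm(y)\qquad\text{if }y\le y_0.\label{eq:b}
\end{align}
For \eqref{eq:a} we may assume $y\le s$. Let $y'\in[y,s]$. If $y'\le y+3$, then $w\dm(y')\le e^3k_\mu\dm(y)$. If $y'>y+3$, then $(y+2,y'-1,y_0)$ is realizable by \eqref{eq:witness}. In both cases $w\dm(y')\le e^3\Lambda^2\dm(y)$, and integrating over $y'$ gives \eqref{eq:a}. Inequality \eqref{eq:b} follows from \eqref{eq:sc} if $y_0\le y+2$. Otherwise, \eqref{eq:reflect} gives $y_0\le S+2\lambda\le S+2(y+2)$, so the pair $(y+2,y_0)$ is allowed in the definition of $\kappa_0$.

\emph{Case 1: $\ell^*\ge\lambda-1$ at some point of $F$.} Let $y=\min_F\ell^*$. Then $\lambda-2\le y\le s\le y_0$. On $F$ we have $\dm(\ell^*)\ge\dm(y)/e$ and $g(a^*)\le\mu(s)-\mu(y)$. Since $r-\ell^*>1$ and $\epsilon_1\le1/4$, inequality \eqref{eq:trace} with $i=1$ gives
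\[
\PP(F)\lesssim\frac{Sd\,(\Delta+\mu(s)-\mu(y))}{\gamma_1\dm(y)}.
\]
Now \eqref{eq:a} and \eqref{eq:b} imply \eqref{eq:class}.

\emph{Case 2: $\ell^*<\lambda-1$ on all of $F$.} By the definition of $\lambda$, some value $a$ taken by $a^*$ on $F$ satisfies $a^\top\bar\theta\ge\lambda$. Let $y=\lambda-1/2$ and $m=\mu(y)-\mu(\ell(a))$, and note that $y>\ell(a)+1/2$. We have $\E[U_1(a)|F]\ge y+1/4$. The function $K(\ell(a),\cdot)$ is convex, and increasing to the right of $\ell(a)$. Hence
\[
\E[K(\ell(a),U_1(a))|F]\ge K(\ell(a),y+1/4)\ge m/4 .
\]
By \eqref{eq:hyp2},
\[
\gamma_1\PP(F)\le\frac{4(\Delta+g(a))}m=\frac{4\Delta}m+4+\frac{4(\mu(s)-\mu(y))}m .
\]
Lemma~\ref{lem:elem}(c) gives $m\gtrsim\dm(y')$ for every $y'\in[\ell(a),y]$. It follows that $w\lesssim\kappa_0m$: use \eqref{eq:b} if $y\le y_0$, and take $y'=y_0$ otherwise. Together with \eqref{eq:a} and $w\le\Lambda^2$, this proves \eqref{eq:class}.

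\paragraph{Conclusion.}
By \eqref{eq:class}, the classes contribute at most $C(S^4\kappa_0d\,\Delta+S^5\Lambda^2d)/\gamma_1$ in total. For $C_0$ large enough, the part proportional to $\Delta$ is at most $\Delta/4$. Adding Steps 2 to 4,
\[
\Delta\le\tfrac34\Delta+CS^5\Lambda^2d/\gamma_1+C(Sd/\gamma_2+\epsilon_2)\E\dm(r).
\]
The proposition follows once $C_0\ge4C$. \qed

\subsection{Proof of Proposition~\ref{prop:surrogate}}\label{app:surrogate}

We use the following standard properties of the norm $\fn{\cdot}$. It dominates the largest absolute entry, with equality for matrices that depend only on $a$. It is submultiplicative for the entrywise product, as one sees by taking tensor products of factorizations. It does not increase under conditional expectation in $\omega$, as one sees by averaging the vectors $x_\omega$.

Fix $a$, and let $Y=X-\mu(\ell(a))$ with $X\sim P_{\ell(a)}$. Then
\[
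\psi_a(x):=\frac{\mu(\ell(a)+x)-\mu(\ell(a))}{\dm(\ell(a))}=\frac{\E[Y(e^{xY}-1)]}{\E[Y^2]\;\E[e^{xY}]} .
\]
For complex $|x|\le1$, the numerator on the right has modulus at most $(e-1)\E Y^2$, and $|\E e^{xY}-1|\le(e-2)/4$. So $\psi_a$ is analytic and bounded by $3$ on the unit disc. By Cauchy's estimates, $\psi_a(x)=x+\sum_{j\ge2}\psi_{a,j}\,x^j$ with real coefficients $|\psi_{a,j}|\le3$.

Let $E(a)=a^\top(\theta-z)$, so that $\fn E\le\rho$. Consider the compact convex set of matrices $\phi$ that depend on $\omega$ only through $z$ and satisfy $\fn\phi\le2\rho$. On this set, define the continuous map
\[
\phi\ \longmapsto\ \phi-\E[\psi_a(\phi+E)\,|\,z]=-\E\Big[E+\sum_{j\ge2}\psi_{a,j}\,(\phi+E)^j\,\Big|\,z\Big],
\]
where all operations are entrywise. The image has norm at most
\[
\rho+3\sum_{j\ge2}(3\rho)^j=\rho+\frac{27\rho^2}{1-3\rho}\le2\rho .
\]
By Brouwer's theorem, the map has a fixed point $\phi$. Set $\zeta=\phi+E$ and $U(a)=a^\top z-\phi(a)$. Then $U$ depends on $\omega$ only through $z$, and
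\[
a^\top\theta=U(a)+\zeta(a),\qquad\fn\zeta\le3\rho\le\tfrac1{10},\qquad\E[\mu(\ell(a)+\zeta(a))\,|\,z]=\mu(\ell(a)).
\]
This proves the first claim. Moreover,
\[
\E[\mu(a^\top\theta)|z]-\mu(\ell(a))=\E\Big[\int_{\ell(a)}^{U(a)}\dm(y+\zeta(a))\,dy\,\Big|\,z\Big].
\]
By \eqref{eq:sc}, the right side has modulus at least $e^{-1/10}|\mu(U(a))-\mu(\ell(a))|$. We can therefore apply Lemma~\ref{lem:info} with $u=U(a)$, with $P$ the law of the reward given $z$, and with $Q$ its marginal law. The average of $\KL(P\|Q)$ over $z$ is $I(a)$, which proves the second claim. \qed

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{Realizable triples}

\begin{lemma}\label{lem:triples}
Call a realizable triple \emph{separated} if $s\ge\ell+1/2$.
\begin{enumerate}
\item[(a)] Some separated triple has $\dm(\ell)\asymp\dm(s)\asymp\dm(r)\asymp k_\mu$.
\item[(b)] Some separated triple has $\dm(s)\dm(r)/\dm(\ell)\gtrsim\Lambda^2$.
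\item[(c)] For every separated triple there are reals $\alpha>0,\beta,a_1,a_2$ with
\[
\alpha^2+\beta^2\le S^2,\quad a_1^2+a_2^2\le1,\quad\alpha a_1=\ell,\quad\alpha\ge s,\quad h:=\beta a_2\in[r-\ell,S].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $\ell$ with $|\ell|\le S-1$, within distance $1$ of a maximizer of $\dm$ on $[-S,S]$. Let $\alpha=|\ell|+1/2$ and
\[
\theta_0=(\alpha,0),\qquad\theta=\big(\alpha,\sqrt{S^2-\alpha^2}\big),\qquad a=\big(\ell/\alpha,\sqrt{1-\ell^2/\alpha^2}\big).
\]
Since $S^2-\alpha^2\ge\alpha/2$ and $1-\ell^2/\alpha^2\ge1/(2\alpha)$, these vectors realize $(\ell,\ell+\frac12,\ell+\frac12)$.

(b) Take a realizable triple whose ratio is at least $\Lambda^2/2$. If it is not separated, then $\Lambda^2\lesssim k_\mu$ by \eqref{eq:sc}, and the triple of (a) works.

(c) Take planar vectors $a,\theta,\theta_0$ that realize the triple. We have $\theta\ne0$ because $r>\ell$. Write $\theta_0=\langle e,\theta\rangle e$ for a unit vector $e$ with $\langle e,\theta\rangle\ge0$. Rotate $e$ toward $\theta/\|\theta\|$, and let $\theta_0=\langle e,\theta\rangle e$ move with it. Then $\|\theta_0\|$ increases, while $\langle a,\theta_0\rangle$ moves continuously from a value at most $\ell$ to $\langle a,\theta\rangle>\ell$. Stop when it equals $\ell$. In an orthonormal basis starting with $e$, write $\theta=(\alpha,\beta)$ and $a=(a_1,a_2)$. Finally, $\alpha>0$ because $-\alpha\le\ell<s\le\alpha$.
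\end{proof}

\subsection{A single block}

Fix a separated triple and the numbers of Lemma~\ref{lem:triples}(c). Let $D=d-1$. For $u,v$ in the unit ball of $\R^D$, set
\[
\theta(u)=(\alpha,\beta u),\qquad a(v)=(a_1,a_2v),\qquad a_{\rm safe}=\big((s-\tfrac14)/\alpha,\,0\big).
\]
These vectors satisfy the norm constraints. Under $\theta(u)$, the safe action has index $s-1/4$, and the \emph{probe} $a(v)$ has index $\ell+hu^\top v$.

Let $\pi$ be the law $\mathcal N(0,I/D)$ conditioned on the unit ball. We compare two hypotheses on a block of rounds: $u=0$ and $u\sim\pi$. We write $\E_0$ and $\E_1$ for the corresponding expectations, and $\PP_0$ and $\PP_1$ for the laws of the observations together with the learner's random seed.

Let $\pi_t$ be the posterior of $u$ computed from the prior $\pi$ and the rounds of the block before $t$. Let $m_t$ be its mean. Both are functions of the observations, so they are defined under either hypothesis. Fix a finite $D^{-1/2}$-net $\mathcal V$ of the unit ball, contained in that ball. At round $t$ we offer the safe action and the probes $a(v)$ for $v\in\mathcal V_t$. There are two designs.
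\begin{itemize}
\item In the \emph{adaptive design}, $\mathcal V_t=\Pi_t\mathcal V$, where $\Pi_t$ is the orthogonal projection on $m_t^\perp$.
\item In the \emph{fixed design}, $\mathcal V_t=\mathcal V$.
\end{itemize}
Let $W_t=1-\max_{v\in\mathcal V_t}u^\top v\ge0$. The best probe has index $\ell+h-hW_t$.

\begin{lemma}\label{lem:block}
Assume $h^2\le D$, and consider a policy that makes at most $n$ probes in the block. In the adaptive design,
\[
\E_1W_t\le\frac5{\sqrt D}+\frac{Cn\dm(\ell)h^2}{D^2},\qquad\KL(\PP_1\|\PP_0)\le\frac{Cn\dm(\ell)h^4}{D^2}.
\]
In the fixed design, $\E_1W_t\le5/\sqrt D$ and $\KL(\PP_0\|\PP_1)\le Cn\dm(\ell)h^2/D$.
\end{lemma}
\begin{proof}
The likelihood is log-concave in $u$. So $\pi_t$ has density proportional to $e^{-D\|u\|^2/2}$ times a log-concave function. Any such law has covariance at most $I/D$ \citep{bl}. Its exponential tilts have the same form, so the Hessian of its log-Laplace transform is everywhere at most $I/D$. Hence
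\begin{equation}\label{eq:subg}
\int e^{y^\top(u-m_t)}\,\pi_t(du)\le e^{\|y\|^2/(2D)}\qquad\text{for all }y\in\R^D.
\end{equation}

Consider the adaptive design, and let $\sigma^2=h^2/D\le1$. For $v\in\mathcal V_t$, the variable $x=hu^\top v$ is centered and $\sigma$-subgaussian under $\pi_t$. Lemma~\ref{lem:elem}(b) gives
\begin{equation}\label{eq:smallKL}
\E_{\pi_t}\big[K(\ell,\ell+x)+K(\ell+x,\ell)\big]\le\dm(\ell)\,\E_{\pi_t}[x^2e^{|x|}]\lesssim\dm(\ell)\sigma^2 .
\end{equation}

\emph{The best probe stays good.} Given the past, the mutual information between $u$ and the reward of a probe is at most $\E_{\pi_t}K(\ell+x,\ell)$. The safe action gives no information. The chain rule thus yields $\E_1\KL(\pi_t\|\pi)\lesssim n\dm(\ell)\sigma^2$. The prior is centered and satisfies \eqref{eq:subg}, so the Donsker--Varadhan inequality gives $y^\top m_t\le\KL(\pi_t\|\pi)+\|y\|^2/(2D)$. With $y=Dm_t$ we get
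\[
\E_1\|m_t\|^2\le\frac2D\,\E_1\KL(\pi_t\|\pi)\lesssim\frac{n\dm(\ell)h^2}{D^2}.
\]
By the choice of the net, $1-W_t\ge\|\Pi_tu\|^2-D^{-1/2}$. The covariance bound gives $\E_{\pi_t}\|u-\Pi_tu\|^2\le\|m_t\|^2+1/D$. Under $\mathcal N(0,I/D)$, the squared norm has mean $1$ and variance $2/D$, and it is at most $1$ with probability at least $1/2$. Hence $\E_1(1-\|u\|^2)\le3/\sqrt D$. These estimates add up to the bound on $\E_1W_t$.

\emph{The change stays invisible.} Let $Y=X-\mu(\ell)$, where $X$ is the reward of a probe. Under $\PP_0$, $X$ has law $P_\ell$. Under $\PP_1$, its conditional density with respect to $P_\ell$ is
\[
\varphi(Y)=\E_{\pi_t}\exp\big(xY-K(\ell,\ell+x)\big).
\]
By \eqref{eq:subg}, $\varphi(Y)\le e^{\sigma^2Y^2/2}\le1+\sigma^2Y^2$. Since $e^y\ge1+y$ and $x$ is centered, \eqref{eq:smallKL} gives $\varphi(Y)\ge1-C\dm(\ell)\sigma^2$. The chi-square divergence therefore satisfies
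\[
\int(\varphi-1)^2\,dP_\ell\lesssim\sigma^4\Big(\int Y^4\,dP_\ell+\dm(\ell)^2\Big)\lesssim\sigma^4\dm(\ell).
\]
It dominates the Kullback--Leibler divergence, and the chain rule gives the bound on $\KL(\PP_1\|\PP_0)$.

In the fixed design, $1-W_t\ge\|u\|^2-D^{-1/2}$, which gives the first bound. By convexity and the chain rule, $\KL(\PP_0\|\PP_1)\le n\max_{v\in\mathcal V}\E_\pi K(\ell,\ell+hu^\top v)$. Under $\pi$, each $hu^\top v$ is centered and $\sigma$-subgaussian, so the estimate \eqref{eq:smallKL} applies again.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Let $d\ge C_2S^2$. Let $1\le n\le n_{\rm ad}$ in the adaptive design, or $1\le n\le n_{\rm fix}$ in the fixed design. Consider any policy on a block of length $H\ge4n$, and let $R^{(0)}$ and $R^{(1)}$ be its expected regrets under the two hypotheses. Then $R^{(0)}\gtrsim\dm(s)n$ or $R^{(1)}\gtrsim\dm(r)H$.
\end{lemma}
\begin{proof}
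When $u=0$, each probe costs $\mu(s-\frac14)-\mu(\ell)\gtrsim\dm(s)$. We may thus assume that the expected number of probes under $u=0$ is at most $n/8$.

Modify the policy so that, just before its $(n+1)$-th probe, it switches to the safe action for the rest of the block. Let $\mathcal E$ be the event that this never happens. On $\mathcal E$ the two policies coincide. All probabilities below refer to the modified policy. By Markov's inequality, $\PP_0(\mathcal E)\ge7/8$.

Choose $c_2$ small enough and then $C_2$ large enough. Since $h\le S$, Lemma~\ref{lem:block} and Pinsker's inequality show that $\PP_0$ and $\PP_1$ are within $1/8$ in total variation, and that $\E_1W_t\le1/(32S)$. So under $u\sim\pi$, for each $t$, the event $\mathcal E\cap\{hW_t\le1/8\}$ has probability at least $3/4-1/4=1/2$.

On this event some probe has index at least $r-1/8$. The safe action then costs at least $\mu(r-\frac18)-\mu(r-\frac14)\gtrsim\dm(r)$. At most $n$ rounds are probes, so $R^{(1)}\gtrsim\dm(r)(H/2-n)\ge\dm(r)H/4$.
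\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Use $\lceil\Gamma/2\rceil$ epochs of length $\tau=\lfloor T/\lceil\Gamma/2\rceil\rfloor\ge16\chi n$. Set
\[
H=\Big\lfloor\sqrt{n\tau\,\dm(s)/\dm(r)}\Big\rfloor\ge4n,\qquad M=\Big\lfloor\sqrt{\tau\,\dm(r)/(n\dm(s))}\Big\rfloor\ge4 .
\]
Since $MH\le\tau$, each epoch contains $M$ blocks of length $H$. In every block the action sets follow the chosen design, restarted from the prior $\pi$. In leftover rounds, the parameter and the action set stay as they were.

For each epoch, draw independently $u\sim\pi$ and $J$ uniform on $\{1,\dots,M\}$. The parameter is $\theta(0)$ before block $J$, and $\theta(u)$ from block $J$ to the end of the epoch. The whole sequence is drawn in advance. It has at most $2\lceil\Gamma/2\rceil-1\le\Gamma$ breakpoints. Since $\|\theta(u)-\theta(0)\|\le S$, its path length is at most $S\Gamma$.

Fix an epoch and a block $j\le M/2$. Given $J\ge j$, the history before this block is independent of $(J,u)$. Given also that history, the learner is a policy for a single block, with regrets $R^{(0)}$ and $R^{(1)}$. By Lemma~\ref{lem:dichotomy}, the expected regret in the block is at least
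\[
\E\Big[\frac{M-j}MR^{(0)}+\frac1MR^{(1)}\,\Big|\,J\ge j\Big]\gtrsim\min\Big\{\dm(s)n,\frac{\dm(r)H}M\Big\}.
\]
Regret is non-negative in every round. Each epoch therefore contributes at least a constant times
\[
\min\{\dm(s)nM,\ \dm(r)H\}\gtrsim\sqrt{\dm(s)\dm(r)\,n\tau}.
\]
Summing over the epochs gives the stated bound on average over the parameter sequence. It therefore holds for some fixed sequence. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

We concatenate independent instances of small amplitude, as \citet{cheung} do in the linear case. Start from the triple of Lemma~\ref{lem:triples}(a), for which $h\ge1/2$. Given $\epsilon\le1/2$, multiply $\beta$ by $\epsilon/h$. We now have $h=\epsilon$ and $|\beta|\le2S\epsilon$. The proof of Lemma~\ref{lem:block} uses no lower bound on $h$, so the lemma still applies.

Use the adaptive design without the safe action. Take blocks of length $H=\lfloor cd^2/(k_\mu\epsilon^2)\rfloor$, the last one possibly shorter, and draw a fresh $u\sim\pi$ for each block. For $c$ small enough and $C_2$ large enough, we have $H\ge1$, and Lemma~\ref{lem:block} with $n=H$ gives $\E_1W_t\le1/2$.

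The chosen probe $a(v_t)$ satisfies $\E_1[u^\top v_t]=\E_1[m_t^\top v_t]=0$. All indices lie within $1/2$ of $\ell$. The expected regret of each round is thus at least a constant times
\[
k_\mu\epsilon\,\E_1[1-W_t-u^\top v_t]\ge k_\mu\epsilon/2 .
\]
The path length is at most $4S\epsilon T/H\lesssim Sk_\mu\epsilon^3T/d^2$. It is at most $B$ for $\epsilon=\min\{1/2,\ c'(d^2B/(Sk_\mu T))^{1/3}\}$, where $c'$ is a small universal constant. The resulting regret, of order $k_\mu\epsilon T$, is the claimed bound. \qed

\section{Auxiliary results}

\begin{lemma}\label{lem:elem}
Let $x=|u-\ell|$ and $\delta=|\mu(u)-\mu(\ell)|$. Then:
\begin{enumerate}
\item[(a)] $K(\ell,u)\ge\dm(\ell)\,x^2/(2+x)$;
\item[(b)] $K(\ell,u)+K(u,\ell)=\delta x\le\dm(\ell)x^2e^x$;
\item[(c)] $\delta\ge e^{-1}\min(1,x)\,\dm(y)$ for every $y$ between $\ell$ and $u$;
\item[(d)] $\delta^2\le2k_\mu K(\ell,u)$ if $\ell,u\in[-S,S]$.
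\end{enumerate}
\end{lemma}
\begin{proof}
Integrating \eqref{eq:sc} twice gives $K(\ell,u)\ge\dm(\ell)(e^{-x}-1+x)$. Then (a) follows from $e^{-x}\ge(2-x)/(2+x)$, which is equivalent to $\tanh(x/2)\le x/2$. The identity in (b) comes from the integral formula for $K$, and the inequality from \eqref{eq:sc}. For (c), integrate $\dm$ over a subinterval of length $\min(1,x)$ that contains $y$. For (d), multiply the integrand of $K(\ell,u)$ by $\dm(y)/k_\mu\le1$ and integrate.
\end{proof}

\begin{lemma}\label{lem:info}
There is a universal constant $C_1$ with the following property. Let $|u-\ell|\le3S$. Let $P$ be a mixture of laws $P_y$ with $|y-u|\le1$, and let $m_P$ be its mean. Let $Q$ be a law on $[0,1]$ with mean $\mu(\ell)$. If $|\mu(u)-\mu(\ell)|\le2|m_P-\mu(\ell)|$, then $K(\ell,u)\le C_1S\,\KL(P\|Q)$.
\end{lemma}
\begin{proof}
Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a common measure, and let $\mathsf H^2=\int(\sqrt q-\sqrt p)^2\le\KL(P\|Q)$. Integrate $X-m_P$ against
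\[
q-p=(\sqrt q-\sqrt p)^2+2\sqrt p\,(\sqrt q-\sqrt p).
\]
By the Cauchy--Schwarz inequality, $|\mu(\ell)-m_P|\le\mathsf H^2+2\mathsf H\sqrt{\mathrm{Var}(P)}$. By \eqref{eq:sc}, $\mathrm{Var}(P)\le e\dm(u)+(e\dm(u))^2\le5\dm(u)$. With $x$ and $\delta$ as in Lemma~\ref{lem:elem}, parts (c) and (b) of that lemma give
\[
\mathsf H^2\gtrsim\delta\min\{1,\delta/\dm(u)\}\gtrsim\delta\min(1,x)\ge\frac{\delta x}{3S}\ge\frac{K(\ell,u)}{3S}.\qedhere
\]
\end{proof}

\begin{lemma}[Minimax theorem]\label{lem:minimax}
Let $(L_\xi)$ be an equicontinuous family of real functions on a compact metric space $\mathcal W$, and let $\eta\in\R$. Suppose that for every finitely supported probability $\nu$ on $\mathcal W$, some $\xi$ satisfies $\int L_\xi\,d\nu\le\eta$. Then for every $\delta>0$, some finite convex combination of the $L_\xi$ is at most $\eta+\delta$ on all of $\mathcal W$.
\end{lemma}
\begin{proof}
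Choose a finite set $\mathcal W'\subset\mathcal W$ such that each $w\in\mathcal W$ has a $w'\in\mathcal W'$ with $\sup_\xi|L_\xi(w)-L_\xi(w')|\le\delta/2$. Suppose that the convex hull of the vectors $(L_\xi(w))_{w\in\mathcal W'}$ misses the open convex set $\{y:\max_wy_w<\eta+\delta/2\}$. A separating hyperplane then gives a probability $\nu$ on $\mathcal W'$ with $\int L_\xi\,d\nu\ge\eta+\delta/2$ for all $\xi$, contrary to the assumption. So some convex combination is below $\eta+\delta/2$ on $\mathcal W'$, and hence at most $\eta+\delta$ on $\mathcal W$.
\end{proof}

\end{document}
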